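# Sharp Stability Bounds for In-Context Learning of Stable Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level generalization bounds for in-context learning assume a stable predictor: changing one token must have a bounded total effect on later logits. We ask whether this property is inherited from the tasks. If every task is $K$-stable, how stable can a predictor be while learning all of them in context to excess loss $\epsilon$ per token? For any fixed number $N\ge2$ of tasks, small $\epsilon$ and long enough sequences, we show that the worst-case answer is
$$\Theta\left(\epsilon^{-1/4}\sqrt{K\log(1/\epsilon)}\right).$$
The lower bound uses two rephrasable tasks. The upper bound needs no mixing, stationarity or bound on the order, and it is polylogarithmic in $N$. Consequently, $L$-stable predictors approximate mixtures of stable tasks with worst-case error $\Theta(L^{-4}\log^2L)$. Polylogarithmic regret over $T$ tokens costs stability $\tilde\Theta(T^{1/4})$, whereas the Bayesian predictor can have stability of order $T$.

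## 1 Introduction

A model trained on several tasks must infer from its context which task it is facing [Xie et al., 2022]. Generalization bounds that count tokens rather than sequences also ask that no single token matter too much [Li et al., 2023]. Yüksel and Flammarion [2025] prove such bounds for processes of unbounded order, under a mixing condition and a stability condition. They show that mixing is needed only for the individual tasks. Stability, however, is imposed on the predictor that fits their mixture.

Can stability also be checked one task at a time? Bayesian inference does not preserve it. For two coins of opposite bias, the Bayesian prediction is a strictly increasing function of the number of heads minus the number of tails. On an alternating sequence, changing the first token therefore moves all later predictions by a constant amount. This leaves open whether another predictor is almost as accurate and as stable as the tasks themselves.

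We show that in general there is no such predictor, and we determine the optimal trade-off up to constants for every fixed number of tasks. Stability must deteriorate as the loss decreases, at the rate of an inverse fourth root with a logarithmic correction. At a fixed loss, it need not deteriorate with the sequence length. This gives the approximation error that accompanies generalization bounds over stable classes.

## 2 Problem Setting

**Predictors.** Let $\mathcal D$ be a dictionary of $d\ge2$ tokens, identified with the standard basis of $\mathbb R^d$. Write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the softmax and $d_H$ for the Hamming distance. For a fixed $B\ge1$, logits lie in
$$\Lambda:=\Big\{\theta\in\mathbb R^d:\ \textstyle\sum_i\theta_i=0,\ \|\theta\|_\infty\le B\Big\}.$$
Centering is harmless, since it preserves the softmax, does not increase distances, and at most doubles $B$.

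A *predictor* $f$ consists of maps $f_t:\mathcal D^T\to\Lambda$, $t\in[T]$, where $f_t(x)$ depends only on $x_{<t}$. It defines a law $P_f$ through $x_t\sim\sigma(f_t(x))$. We omit the prompt, since our construction applies to each prompt separately and our lower bounds use a single prompt.

**Definition 2.1** (Stability [Yüksel and Flammarion, 2025, Definition 3.6])**.** *A predictor $f$ is $K$-stable if*
$$\operatorname{stab}(f):=\max_{d_H(x,y)=1}\sum_{t=1}^T\|f_t(x)-f_t(y)\|\le K.$$

**Tasks and losses.** The tasks are predictors $f^1,\dots,f^N$, not necessarily distinct, with laws $P_w$ and conditionals $p_t^w:=\sigma(f_t^w)$. The excess loss of a predictor $g$ on task $w$ is
$$\mathcal L_w(g):=\frac1T\mathrm{KL}(P_w\,\|\,P_g)=\frac1T\,\mathbb E_w\sum_{t=1}^T\mathrm{KL}\big(p_t^w\,\|\,\sigma(g_t)\big).$$
The predictor may depend on the family of tasks, but it is not told $w$.

**Optimal stability.** We study
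$$\mathsf S=\mathsf S(\epsilon,K,N,T):=\sup_{f^1,\dots,f^N\ K\text{-stable}}\ \inf\Big\{\operatorname{stab}(g):\ \max_w\mathcal L_w(g)\le\epsilon\Big\}.$$
This quantity is nondecreasing in $K$ and $N$. By compactness, the infimum is attained whenever it is finite.

## 3 Learning Stable Tasks in Context

Throughout, $c,C,C_0,\epsilon_0$ are positive constants depending only on $d$ and $B$. The values of $c$ and $C$ may change between occurrences.

**Assumption 3.1** (Small loss)**.** *We have $0<\epsilon\le\epsilon_0$, $1\le K\le\epsilon^{-1/4}$, $N\ge2$ and $T\ge1/\epsilon$.*

### 3.1 Lower bound

Two tasks already prevent stability from being inherited.

**Theorem 3.2** (Two tasks)**.** *Under Assumption 3.1,*
$$\mathsf S\ge c\,\epsilon^{-1/4}\sqrt{K\log(1/\epsilon)}.$$
*The bound is witnessed by two tasks that are also $K$-rephrasable: after two prefixes differing only in their last token, the continuations can be coupled at expected Hamming distance at most $K$.*

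A simple example explains the exponent. A uniform sign $z$, the *key*, is followed by $m\approx K/\tau$ signs, the *labels*, where $\tau\approx\sqrt\epsilon$. The labels have mean $\tau z$ in one task and $-\tau z$ in the other. Their marginal law is the same in both tasks, and one task can be turned into the other by flipping the key with probability about $\tau\sqrt m$. The correct predictions differ by about $\tau m$ in total, so a flip must move them by about $\sqrt m$. The proof gains a further factor $\sqrt{\log m}$ by using many overlapping keys.

### 3.2 Upper bound

The lower bound is matched for every family of stable tasks.

**Theorem 3.3** (Stable aggregation)**.** *Under Assumption 3.1, if $T\ge C_0K\epsilon^{-1}\log^4(N/\epsilon)$, then*
$$\mathsf S\le C\,(\log N)^2\,\epsilon^{-1/4}\sqrt{K\log\frac{\log N}{\epsilon}}.$$

For fixed $N$, Theorems 3.2 and 3.3 agree up to a constant, jointly in $\epsilon$ and $K$. For fixed $K$, the required length is within logarithmic factors of $\epsilon^{-1}\log N$, the length at which the usual Bayesian guarantee gives loss $\epsilon$.

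Our predictor does not weight tasks by their likelihoods. It weights each task by the number of edits needed to make the context typical for that task. One token can change a log-likelihood by order $K$, but near typical sequences the effects of edits largely cancel.

### 3.3 Dependence on the number of tasks

The factor depending on $N$ cannot be removed.

**Theorem 3.4** (Many tasks)**.** *Under Assumption 3.1,*
$$\mathsf S\ge\frac{c\,\epsilon^{-1/4}}{\log(1/\epsilon)}\sqrt{\min\{\log N,\ \epsilon^{-1/2}\}}.$$

The optimal power of $\log N$ in Theorem 3.3 thus lies between $1/2$ and $2$. We do not determine it.

## 4 Approximating the Mixture Process

Let $\bar P:=\frac1N\sum_wP_w$. This is the training mixture that Yüksel and Flammarion [2025] denote by $p^\star_N$. The smallest out-of-sample loss that $L$-stable predictors can guarantee on it is
$$\mathsf A(L):=\sup_{f^1,\dots,f^N\ K\text{-stable}}\ \min_{\operatorname{stab}(g)\le L}\ \frac1T\mathrm{KL}(\bar P\,\|\,P_g).$$

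**Corollary 4.1** (Approximation error)**.** *Fix $K\ge1$ and $N\ge2$. For all sufficiently large $L$ and all $T\ge L^5$,*
$$\mathsf A(L)=\Theta\left(L^{-4}\log^2L\right).$$

*Proof.* The average of $\mathrm{KL}(P_w\|P_g)$ over $w$ exceeds $\mathrm{KL}(\bar P\|P_g)$ by the mutual information between task and sequence, which lies in $[0,\log N]$. Hence
$$\mathrm{KL}(\bar P\|P_g)\le T\max_w\mathcal L_w(g)\le N\big(\mathrm{KL}(\bar P\|P_g)+\log N\big).$$
For $\epsilon=\eta L^{-4}\log^2L$ with $\eta$ fixed, we have $\epsilon^{-1/4}\sqrt{\log(1/\epsilon)}\sim2\eta^{-1/4}L$ and $1/T=o(\epsilon)$. Apply Theorem 3.2 with $\eta$ small and Theorem 3.3 with $\eta$ large. □

The lower bound holds for any architecture and any amount of training data. Setting $\epsilon=\mathcal R/T$ in the two theorems gives the corresponding statement for cumulative loss.

**Corollary 4.2** (Regret)**.** *Fix $K\ge1$ and $N\ge2$. There are constants $c',C'>0$ such that, for $T\ge2$ and $C'\log^4T\le\mathcal R\le c'T$, the worst-case stability needed to ensure $\max_w\mathrm{KL}(P_w\|P_g)\le\mathcal R$ is*
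$$\Theta\left((T/\mathcal R)^{1/4}\sqrt{\log(T/\mathcal R)}\right).$$

# A Organization of the appendix

- Section B covers earlier work and the sources of our techniques.
- Section C discusses implications and limitations.
- Section D collects preliminary tools.
- Sections E, F and G prove Theorems 3.2, 3.3 and 3.4, respectively.

# B Related Work

Li et al. [2023] brought algorithmic stability [Bousquet and Elisseeff, 2002] to in-context learning and bounded the stability of transformers. Yüksel and Flammarion [2025] use the cumulative notion in Definition 2.1 to handle processes of unbounded order. Both works control estimation error within a stable class, and neither determines its approximation error. Without a stability constraint, the Bayesian mixture has regret at most $\log N$ [Cesa-Bianchi and Lugosi, 2006]. To our knowledge, $\mathsf S$ has not been studied before.

The closest trade-offs concern independent observations. Chakraborty et al. [2026] study minimax estimation of means and regression functions under stability constraints. Iverson et al. [2026] study the empirical sensitivity of Gaussian mean estimators. In our problem, each token is both evidence about the task and an input to the predictions being learned. This double role produces the fourth root.

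Theorem 3.2 uses the two-point coupling principle that appears in Chakraborty et al. [2026, Theorem 1]. Imitating a global shift by a shift on a random subset also appears in Iverson et al. [2026]. We implement such a shift with a single edit, using soft covering [Wyner, 1975] and a weight estimate in the style of sparse random codes [Gallager, 1962]. Theorem 3.4 passes from a net to a derivative, as in Johnson and Lindenstrauss [1984], and uses the integration by parts behind the van Trees inequality [Gill and Levit, 1995].

Theorem 3.3 can be viewed as a causal, approximate Lipschitz extension theorem. It uses inverse-distance weights [Shepard, 1968], in the spirit of extension from finite sets with logarithmic loss [Johnson et al., 1986]. Distance to a set of datasets is a standard low-sensitivity statistic [Dwork and Lei, 2009]. Our typical sets resemble resilient sets [Steinhardt et al., 2018], and the combination of scales follows the idea of Lepski [1990].

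# C Discussion

**Generalization bounds.** The slow rate in Theorem 4.1 of Yüksel and Flammarion [2025] is linear in the stability budget. Write it as $L\eta$, where $\eta$ collects the complexity, mixing and sample-size terms. For fixed $K,N$ and long sequences, Corollary 4.1 gives $\min_L\{L\eta+\mathsf A(L)\}=\tilde\Theta(\eta^{4/5})$. Assuming stability only of the tasks therefore changes the exponent obtainable from this decomposition. This is a statement about the decomposition, and we do not claim a minimax lower bound for pretraining.

**Limitations.** Our predictor is not known to be efficiently computable or representable by a small transformer. The hard tasks depend on $\epsilon$, and their order grows as $\epsilon$ decreases. We have not optimized the dependence on $d$ and $B$.

# D Preliminaries

**Proposition D.1** (Softmax)**.** *Let $\mu:=e^{-2B}/d$. For $\theta,\theta'\in\Lambda$,*
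$$\|\sigma(\theta)-\sigma(\theta')\|\le\|\theta-\theta'\|,\qquad \mathrm{KL}(\sigma(\theta)\|\sigma(\theta'))\le\|\theta-\theta'\|^2,$$
$$\langle\theta-\theta',\sigma(\theta)-\sigma(\theta')\rangle\ge\mu\|\theta-\theta'\|^2.$$

*Proof.* The Hessian of log-sum-exp at $\theta$ is the form $h\mapsto\min_s\sum_i\sigma(\theta)_i(h_i-s)^2$. For zero-sum $h$, it lies between $\mu\|h\|^2$ and $\|h\|^2$. Integrate along the segment from $\theta$ to $\theta'$. □

**Proposition D.2** (Martingale bound)**.** *Let $\zeta_t^w(y):=y_t-p_t^w(y)$, and let $b_t(y)\in\mathbb R^d$ depend only on $y_{<t}$. For fixed $\eta,s>0$, with $P_w$-probability at least $1-2e^{-s}$,*
$$\Big|\sum_{t\le n}\langle b_t,\zeta_t^w\rangle\Big|\le\eta\sum_{t\le n}\|b_t\|^2+\frac s\eta\qquad\text{for all }n\le T.$$

*Proof.* Given the past, $\langle b_t,\zeta_t^w\rangle$ is centered and ranges over an interval of length at most $\sqrt2\|b_t\|$. By Hoeffding's lemma, both processes $\exp\big(\pm\eta\sum_{t\le n}\langle b_t,\zeta^w_t\rangle-\eta^2\sum_{t\le n}\|b_t\|^2\big)$ are supermartingales starting at one. By Ville's inequality, each exceeds $e^s$ at some time with probability at most $e^{-s}$. □

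The lower bounds are built from binary sequences. There, *Lipschitz* refers to the Hamming distance on inputs and the $\ell_1$ norm on outputs. Set $c_0:=1/(2\sqrt d)$.

**Lemma D.3** (Binary reduction)**.** *Let $\tau\le1/10$. Consider at most $N$ laws on $\{\pm1\}^T$ whose conditional means $\beta_t^w(x):=\mathbb E_w[x_t\mid x_{<t}]$ lie in $[-\tau,\tau]$. Suppose that each map $\beta^w=(\beta^w_t)_t$ is $c_0K$-Lipschitz. If $\mathsf S<\infty$, there is a $\sqrt d\,\mathsf S$-Lipschitz map $\hat\beta:\{\pm1\}^T\to[-\tau,\tau]^T$ with*
$$\mathbb E_w\|\hat\beta-\beta^w\|_1\le\sqrt{2\epsilon}\,T\qquad\text{for all }w.$$

*Proof.* Split $\mathcal D$ into classes $\mathcal D_+$ and $\mathcal D_-$ whose sizes differ by at most one. Replace each sign by an independent uniform token of its class. Before centering, the resulting logits are $\pm\operatorname{artanh}\beta_t^w-\log|\mathcal D_\pm|$. Their range is less than one, so after centering they lie in $\Lambda$. Since $\operatorname{artanh}$ is $2$-Lipschitz on $[-\tau,\tau]$, these tasks are $K$-stable.

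Take an $\mathsf S$-stable predictor with loss at most $\epsilon$ on each task. Its predicted means of the signs form a $\sqrt d\,\mathsf S$-Lipschitz map, which satisfies the error bound by Pinsker's and Jensen's inequalities. Average this map over the tokens given their signs, and clip it to $[-\tau,\tau]$. Neither operation increases the Lipschitz constant or the error. □

# E Lower bound for two tasks

Set
$$\tau:=120\sqrt\epsilon,\qquad m:=\frac{c_0K}{8\tau},\qquad\kappa:=\sqrt{\frac{\log m}{2m}},\qquad\alpha:=\frac\tau\kappa,\qquad n:=\Big\lceil\frac m\alpha\Big\rceil,\qquad M:=20n.$$
Under Assumption 3.1, we have $m\ge c\epsilon^{-1/2}$, $\alpha^2\le C\epsilon^{1/4}$, $n\le Cm^2$ and $n\le C\epsilon^{-7/8}\sqrt{\log(1/\epsilon)}$. For small $\epsilon_0$, it follows that $\alpha,\kappa\le1/2$ and $21n\le T$.

### E.1 Construction

Given sets $A_1,\dots,A_M\subseteq[n]$, define the following probability densities with respect to the uniform law of $\xi\in\{\pm1\}^n$:
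$$\psi^\pm:=\prod_{s=1}^n(1\pm\tau\xi_s),\qquad\psi_a^\pm:=\prod_{s\in A_a}(1\pm\kappa\xi_s),\qquad\bar\psi^\pm:=\frac1M\sum_{a=1}^M\psi_a^\pm.$$

**Lemma E.1** (Random design)**.** *The sets can be chosen so that:*

1. *$|A_a|\le4m$ for every $a$;*
2. *every nonempty $S\subseteq[n]$ has odd intersection with $A_a$ for at least $m$ indices $a$;*
3. *$\|\bar\psi^\pm-\psi^\pm\|_{L^2}^2\le8m/M$ for both signs.*

*Proof.* Put each $s$ in each $A_a$ independently with probability $\alpha$. Since $m\le\alpha n\le2m$, Chernoff's bound shows that property 1 fails with probability at most $Me^{-2m/3}$.

For property 2, an intersection with $S$ is odd with probability
$$\pi_S=\tfrac12\big(1-(1-2\alpha)^{|S|}\big)\ge\tfrac25\min\{1,\alpha|S|\}.$$
In particular, $M\pi_S/2\ge m$. The number of odd intersections is below $M\pi_S/2$ with probability at most $e^{-M\pi_S/8}\le e^{-\min\{n,m|S|\}}$. Property 2 therefore fails with probability at most $(2/e)^n+\sum_{k\ge1}(ne^{-m})^k$. Both failure probabilities tend to zero with $\epsilon$.

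Finally, $\mathbb E\psi_a^\pm=\psi^\pm$ pointwise because $\alpha\kappa=\tau$, and
$$\mathbb E\|\psi_a^\pm\|_{L^2}^2=(1+\alpha\kappa^2)^n\le e^{2m\kappa^2}=m.$$
By independence, $\mathbb E\|\bar\psi^\pm-\psi^\pm\|_{L^2}^2\le m/M$. Markov's inequality gives property 3 with probability at least $3/4$. □

Fix such sets. A *block* consists of $M$ independent uniform keys $z_a\in\{\pm1\}$ followed by $n$ labels $y_s\in\{\pm1\}$. Let $\chi_s(z):=\prod_{a:\,s\in A_a}z_a$. Under the block law $Q_\pm$, the labels are conditionally independent with means $\pm\tau\chi_s(z)$.

**Lemma E.2** (Five edits per block)**.** *Every $1$-Lipschitz real function $\phi$ of a block satisfies $|\mathbb E_{Q_+}\phi-\mathbb E_{Q_-}\phi|\le5$.*

*Proof.* Let $\mathbb E_0$ denote the uniform expectation and put $\xi_s:=y_s\chi_s(z)$. Then $\xi$ is uniform under $\mathbb E_0$, and $Q_\pm$ has density $\psi^\pm(\xi)$.

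Flipping the single token $z_a$ exchanges $\psi_a^+$ and $\psi_a^-$. Hence $|\mathbb E_0[\phi(\psi_a^+-\psi_a^-)]|\le1$, and averaging over $a$ gives $|\mathbb E_0[\phi(\bar\psi^+-\bar\psi^-)]|\le1$.

Each residual $\bar\psi^\pm-\psi^\pm$ is a linear combination of the characters $\prod_{s\in S}\xi_s$ with $S\ne\emptyset$. By property 2, these have degree at least $m$ in $(z,y)$. Every discrete derivative of $\phi$ is bounded by $1/2$, so Parseval's identity gives
$$\sum_{|U|\ge m}\hat\phi(U)^2\le\frac1m\sum_U|U|\,\hat\phi(U)^2\le\frac{M+n}{4m}\le\frac M{2m}.$$
Property 3 and Cauchy–Schwarz now give $|\mathbb E_0[\phi(\bar\psi^\pm-\psi^\pm)]|\le2$. Adding the three bounds proves the claim. □

### E.2 Proof of Theorem 3.2

Task $\pm$ consists of $b:=\lfloor T/(21n)\rfloor$ independent blocks with law $Q_\pm$, followed by uniform signs. Note that $bn\ge T/42$. The conditional means are $\pm\tau\chi_t(x)$, where $\chi_t$ is the relevant parity at label positions and zero elsewhere.

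A flip changes these means by at most $8\tau m=c_0K$ in total, so Lemma D.3 applies. To check rephrasability, couple all later keys identically and all later labels maximally. The expected number of disagreements is at most $4\tau m\le K$. The same coupling works after signs are replaced by tokens.

We may assume $\mathsf S<\infty$. Take $\hat\beta$ from Lemma D.3 and set $G:=\sum_t\chi_t\hat\beta_t$. This function is $(\sqrt d\,\mathsf S+K)$-Lipschitz, and
$$\pm\mathbb E_\pm G\ge\tau bn-\sqrt{2\epsilon}\,T\ge\tau bn/2.$$
Changing the law of one block at a time and applying Lemma E.2 yields
$$\tau bn\le\mathbb E_+G-\mathbb E_-G\le5b\,(\sqrt d\,\mathsf S+K).$$
We have $\tau n\ge m\kappa\ge c\,\epsilon^{-1/4}\sqrt{K\log(1/\epsilon)}$. The term $K\le\epsilon^{-1/8}\sqrt K$ is of smaller order, and the theorem follows. □

# F Upper bound

Let $D:=2B\sqrt d$, which bounds the diameter of $\Lambda$. Set
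$$q:=\lceil\log_2(4N^2)\rceil,\qquad u:=q+\log\frac1\epsilon,\qquad\ell:=\log\frac q\epsilon,\qquad L:=\epsilon^{-1/4}\sqrt{K\ell}.$$
Assuming $T\ge Ku^4/\epsilon$, we construct a predictor with loss at most $C\epsilon$ and stability at most $Cq^2L$. Theorem 3.3 follows by using $\epsilon/C$ in place of $\epsilon$.

Define the scales $a_i:=2^i\sqrt\epsilon$ for $i\ge-2$, and let $J$ be the first index with $a_J\ge D$. Thus $J\le C\log(1/\epsilon)$. For $i\ge-2$ and $0\le j\le J$, put
$$L_i:=K+\sqrt{K\ell/a_i},\qquad R_j:=4^{-j}\,\frac{\sqrt\epsilon\,T}{qL}+4u\sqrt{a_J/a_j}.$$
These definitions give
$$R_j\ge4u,\qquad R_j\le R_{j-1}\le4R_j\ \ (j\ge1),\qquad\log(T/R_j)\le C\ell.\tag{1}$$
Since $K\le\epsilon^{-1/8}\sqrt K$ and $2^J\le C\epsilon^{-1/2}$, we also have
$$L_i\le C2^{-i/4}L\qquad(-2\le i\le J).\tag{2}$$
Finally, define the disagreement between two tasks above scale $a_i$ by
$$\Gamma^{vw}_{t,i}(x):=\|f_t^v(x)-f_t^w(x)\|\cdot\mathbb 1\{\|f_t^v(x)-f_t^w(x)\|>a_i\}.$$
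It vanishes for $i\ge J$.

### F.1 Typical sets

The first lemma says that two tasks cannot have disagreed much on a context that is close to typical for both.

**Lemma F.1** (Separation)**.** *There are sets $X_w\subseteq\mathcal D^T$ with $P_w(X_w)\ge1-\epsilon$ such that the distances*
$$\rho_t^w(x):=\min_{y\in X_w}d_H(x_{<t},y_{<t})$$
*have the following property. For all $x\in\mathcal D^T$, all tasks $v,w$, and all $0\le j\le J$, $i\ge j-2$ and $r\ge R_j$,*
$$\sum_t\Gamma^{vw}_{t,i}(x)\,\mathbb 1\{\max(\rho_t^v(x),\rho_t^w(x))\le r\}\le CL_ir.$$

Each $\rho_t^w(x)$ depends only on $x_{<t}$, is nondecreasing in $t$, and changes by at most one when a token is changed.

*Proof.* **Test functions.** For tasks $v,w$ and a scale $a=a_i$ with $-2\le i<J$, let
$$\delta_t:=f_t^v-f_t^w,\qquad h_t:=\frac{\delta_t}{\max(a,\|\delta_t\|)}.$$
The vector $h_t$ is the projection of $\delta_t/a$ onto the unit ball. A single edit therefore changes $(h_t)_t$ by at most $2K/a$ in total. As $\|h_t\|\le1$,
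$$\sum_t\|h_t(x)-h_t(y)\|^2\le4K\,d_H(x,y)/a.\tag{3}$$

**Definition of the sets.** An *edit* $\gamma$ of size $k\ge1$ writes prescribed tokens at $k$ prescribed positions. There are at most $(edT/k)^k$ such edits. For a fixed edit, $h_t(\gamma(y))$ depends only on $y_{<t}$.

Put $s_k:=3u+k\log(e^2dT/k)$. Let $X_w$ be the set of $y$ such that, for all $v$ and $i$ as above, all $n\le T$, and all edits $\gamma$ of every size $k$,
$$\Big|\sum_{t\le n}\langle h_t(y),\zeta_t^w(y)\rangle\Big|\le\frac{\mu a}8\sum_{t\le n}\|h_t(y)\|^2+\frac{24u}{\mu a},\tag{4}$$
$$\Big|\sum_{t\le n}\langle h_t(\gamma(y))-h_t(y),\zeta_t^w(y)\rangle\Big|\le4\sqrt{Kks_k/a}.\tag{5}$$
Inequality (4) is Proposition D.2 with $s=3u$. Inequality (5) follows from the same proposition with $s=s_k$, using (3) and optimizing $\eta$. A union bound gives
$$P_w(X_w^c)\le2N(J+2)e^{-3u}\Big(1+\sum_{k\ge1}e^{-k}\Big)\le\epsilon.$$

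**Separation.** Fix $x,v,w,j,i,r$ as in the statement, with $i<J$. Let $n+1$ be the last time at which both distances are at most $r$. Choose $y\in X_w$ with $k:=d_H(x_{\le n},y_{\le n})\le r$. For $t\le n$, write
$$\langle h_t(x),\zeta_t^w(x)\rangle=\langle h_t(x),\zeta_t^w(x)-\zeta_t^w(y)\rangle+\langle h_t(x)-h_t(y),\zeta_t^w(y)\rangle+\langle h_t(y),\zeta_t^w(y)\rangle.$$
We bound the absolute values of the three sums over $t\le n$.

- The first is at most $(\sqrt2+K)r$, by stability of $f^w$.
- The second vanishes if $k=0$. Otherwise, apply (5) to the edit that turns $y_{\le n}$ into $x_{\le n}$. The sequence $s_k$ is increasing for $k\le T$, so (1) gives $s_k\le Cr\ell$. The sum is therefore at most $Cr\sqrt{K\ell/a}$.
- By (3) and (4), the third is at most $\frac{\mu a}4\sum_{t\le n}\|h_t(x)\|^2+\mu Kr+Cu/a$. Since $a_j\le4a$ and $a_J\ge1$, we have $r\ge u/\sqrt a$. Hence $u/a\le L_ir$.

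Altogether,
$$\Big|\sum_{t\le n}\langle h_t(x),\zeta_t^w(x)\rangle\Big|\le\frac{\mu a}4\sum_{t\le n}\|h_t(x)\|^2+CL_ir.$$
The same bound holds with $\zeta^v_t$, because exchanging $v$ and $w$ only changes the sign of $h_t$.

Let $H_t:=\|\delta_t(x)\|^2/\max(a,\|\delta_t(x)\|)$. It dominates both $a\|h_t(x)\|^2$ and $\Gamma_{t,i}^{vw}(x)$. Since $\zeta_t^w-\zeta_t^v=p_t^v-p_t^w$, Proposition D.1 gives
$$\mu\sum_{t\le n}H_t\le\sum_{t\le n}\langle h_t(x),p_t^v(x)-p_t^w(x)\rangle\le\frac\mu2\sum_{t\le n}H_t+CL_ir.$$
Thus $\sum_{t\le n}\Gamma_{t,i}^{vw}(x)\le CL_ir$. Time $n+1$ contributes at most $D$. □

### F.2 Weights

For each level $0\le j\le J$, define
$$Z_t^j:=\sum_w(R_j+\rho_t^w)^{-q},\qquad\lambda_t^j(w):=\frac{(R_j+\rho_t^w)^{-q}}{Z_t^j},\qquad g_t^j:=\sum_w\lambda_t^j(w)f_t^w.$$
Write $\rho_t:=\min_w\rho_t^w$. In this subsection, all quantities are evaluated at a fixed sequence $x$.

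**Definition F.2** (Regular weights)**.** *Distributions $(\lambda_t)_{t\in I}$ on $[N]$ are $r$-regular on a time interval $I$ if:*

1. *$\lambda_t(w)(\rho_t^w)^q\le r^q$ for all $t\in I$ and all $w$;*
2. *$I$ splits into at most $5q$ intervals, on each of which $\lambda_t\le2\lambda_{t_0}$ pointwise, where $t_0$ is the first time of that interval.*

**Lemma F.3** (Regularity)**.** *If $r/8\le R_j+\rho_t\le r$ throughout $I$, then $\lambda^j$ is $r$-regular on $I$.*

*Proof.* On $I$, we have $r^{-q}\le Z_t^j\le N8^qr^{-q}\le2^{4q}r^{-q}$. The lower bound gives property 1. The unnormalized weights and their sum are nonincreasing in $t$. Splitting $I$ according to the dyadic range of $Z_t^j$ therefore gives property 2. □

**Lemma F.4** (Averaged separation)**.** *Let $\lambda$ and $\lambda'$ be $r$-regular on $I$, with $r\ge R_j$. For $i\ge j-2$,*
$$\sum_{t\in I}\sum_{v,w}\lambda_t(v)\lambda_t'(w)\Gamma_{t,i}^{vw}\le CqL_ir.$$
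*The left-hand side is also at most $Cq2^{-i/4}Lr$.*

*Proof.* First consider the terms with $\max(\rho_t^v,\rho_t^w)\le2r$. The two partitions of $I$ have a common refinement into at most $10q$ intervals. On each interval, bound the weights by $4\lambda_{t_0}(v)\lambda'_{t_0'}(w)$, where $t_0$ and $t_0'$ are the first times of the original intervals containing it. Then apply Lemma F.1 to each pair $v,w$. These terms contribute at most $CqL_ir$.

Next consider the terms with $2^kr<\max(\rho_t^v,\rho_t^w)\le2^{k+1}r$, for $k\ge1$. Each has weight at most $2^{-kq}\le4^{-k}N^{-2}$. By Lemma F.1, they contribute at most $C2^{-k}L_ir$ in total. Summing over $k$ proves the first claim.

The second claim follows from (2) when $i\le J$. For $i>J$, the sum is zero. □

### F.3 The predictor and its loss

Set $G_t^0:=g_t^0$. For $j=1,\dots,J$, let $G_t^j$ be the projection of $G_t^{j-1}$ onto the Euclidean ball with center $g_t^j$ and radius $a_j$. Our predictor is $G:=G^J$. Each projection lies on the segment between $G^{j-1}_t$ and $g_t^j$, so $G_t\in\Lambda$. It depends only on $x_{<t}$.

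Fix a task $w$ and a sequence $x\in X_w$. For a given $t$, let $j^\star$ be the smallest level such that $\|g_t^j-f_t^w\|\le a_j$ for all $j\ge j^\star$. It exists because $a_J\ge D$. We have $\|G_t^{j^\star}-f_t^w\|\le2a_{j^\star}$. Later projections are onto balls containing $f_t^w$, so they do not increase this distance. Therefore
$$\|G_t-f_t^w\|^2\le4\epsilon+\sum_{j=0}^{J-1}4a_{j+1}^2\,\mathbb 1\{\|g_t^j-f_t^w\|>a_j\}.\tag{6}$$

By convexity, $\|g_t^j-f_t^w\|\le a_{j-1}+\sum_v\lambda_t^j(v)\Gamma_{t,j-1}^{vw}$. Since $x\in X_w$, we have $\rho_t^w=\rho_t=0$ for all $t$. Both $\lambda^j$ and the point mass at $w$ are thus $R_j$-regular on $[T]$. Lemma F.4 gives
$$a_{j-1}\,\#\{t:\|g_t^j-f_t^w\|>a_j\}\le CqL_jR_j.$$
Substitute this into (6), and use $L_j\le2L$ and $\sqrt{a_j}L_j\le CK\sqrt\ell$:
$$\sum_t\|G_t-f_t^w\|^2\le4\epsilon T+Cq\sum_{j=0}^{J-1}a_jL_jR_j\le C\epsilon T+CquJK\sqrt\ell.$$
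Since $q,J,\ell\le Cu$ and $Ku^4\le\epsilon T$, this is at most $C\epsilon T$. The complement of $X_w$ contributes at most $\epsilon D^2T$ to the expectation of the same sum. By Proposition D.1, $\mathcal L_w(G)\le C\epsilon$.

### F.4 Stability of the predictor

Fix arbitrary sequences $x,y$ with $d_H(x,y)=1$.

**Reduction to single levels.** Let $\Pi$ be the projection onto a ball centered at zero. The projection of $\theta$ onto the same ball centered at $\theta'$ is
$$\theta'+\Pi(\theta-\theta')=\theta-(\mathrm{Id}-\Pi)(\theta-\theta').$$
Both $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive, so this expression is nonexpansive in each of $\theta$ and $\theta'$.

Set $E_t^0:=1$ and $E_t^j:=\mathbb 1\{\|g_t^j-g_t^{j-1}\|>a_{j-1}\}$ for $j\ge1$. Since $\|G_t^{j-1}-g_t^{j-1}\|\le a_{j-1}$, we have $G_t^j=G_t^{j-1}$ whenever $E_t^j=0$. Induction on the level gives
$$\|G_t(x)-G_t(y)\|\le\sum_{j=0}^J\big(E_t^j(x)+E_t^j(y)\big)\,\|g_t^j(x)-g_t^j(y)\|.$$
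By symmetry, it suffices to bound the terms containing $E_t^j(x)$. From now on, quantities without an argument are evaluated at $x$.

**One level at one time.** Passing from $x$ to $y$ changes each $\rho_t^w$ by at most one. It therefore changes $\log\lambda_t^j(w)$ by at most $4q/(R_j+\rho_t)$, which is at most one by (1). The new weight is at most $3\lambda_t^j(w)$, and it differs from the old one by at most $8q\lambda_t^j(w)/(R_j+\rho_t)$. The differences of the weights sum to zero, so we may center the task logits at $g_t^j(x)$. This gives
$$\|g_t^j(x)-g_t^j(y)\|\le3\sum_w\lambda_t^j(w)\|f_t^w(x)-f_t^w(y)\|+\frac{8q\,V_t^j}{R_j+\rho_t},\tag{7}$$
where
$$V_t^j:=\sum_{v,w}\lambda_t^j(v)\lambda_t^j(w)\|f_t^v-f_t^w\|.$$

For each $j$, partition time into the intervals
$$I_{j,k}:=\{t:\ 2^kR_j\le R_j+\rho_t<2^{k+1}R_j\},\qquad k\ge0.$$
By (1), at most $C\ell$ of them are nonempty. By (1) and Lemma F.3, $\lambda^j$ is $2^{k+3}R_j$-regular on $I_{j,k}$. The same holds for $\lambda^{j-1}$ when $j\ge1$.

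**Changes in the task logits.** On each interval where $\lambda^j_t\le2\lambda^j_{t_0}$, the first term of (7) sums to at most $6K$. Its total over all times and levels is therefore at most
$$CKq\ell J\le Cq^2K\log^2(1/\epsilon)\le Cq^2L.$$

**Changes in the weights.** The second term of (7) contributes at most $8q\sum_{j,k}W_{j,k}$, where
$$W_{j,k}:=\frac1{2^kR_j}\sum_{t\in I_{j,k}}E_t^jV_t^j.$$
For every $i$,
$$V_t^j\le a_i+\sum_{v,w}\lambda_t^j(v)\lambda_t^j(w)\Gamma_{t,i}^{vw}.\tag{8}$$

Suppose first that $k\ge4j$. Take $i=\lfloor k/4\rfloor\ge j$ in (8). The definition of $R_j$ gives
$$\frac{a_iT}{2^kR_j}\le2^{k/4-k+2j}qL\le2^{-k/4}qL.$$
Together with Lemma F.4, this yields $W_{j,k}\le Cq2^{-k/16}L$.

Suppose next that $k<4j$, so that $j\ge1$. By convexity and the definition of $E^j_t$,
$$a_{j-2}E_t^j\le\sum_{v,w}\lambda_t^j(v)\lambda_t^{j-1}(w)\Gamma_{t,j-2}^{vw}.$$
Multiply (8) with $i=j-2$ by $E_t^j$, and apply Lemma F.4 to both resulting sums. This yields $W_{j,k}\le Cq2^{-j/4}L$.

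Combining the two cases,
$$8q\sum_{j,k}W_{j,k}\le Cq^2L\sum_{j\ge0}\Big(j2^{-j/4}+\sum_{k\ge4j}2^{-k/16}\Big)\le Cq^2L.$$
Hence $\operatorname{stab}(G)\le Cq^2L$, which completes the proof of Theorem 3.3. □

# G Lower bound for many tasks

Set $\tau:=1000\sqrt\epsilon$ and
$$k:=\Big\lfloor\min\Big\{\frac{c_0}{2\tau},\ \frac{\log N}{2\log(1/\epsilon)}\Big\}\Big\rfloor.$$
If $k=0$, then $\log N<2\log(1/\epsilon)$, and Theorem 3.4 follows from Theorem 3.2. Otherwise, put $h:=\lfloor c_0/(2\tau k)\rfloor$ and $m:=kh$, so that $c_0/4\le\tau m\le c_0/2$. We may also assume $A:=\sqrt d\,\mathsf S+1\le\epsilon^{-3/4}$, since the theorem is immediate otherwise.

**Construction.** A block consists of one uniform key $z$ followed by $k$ groups of $h$ labels. For $w\in[-1,1]^k$, the labels are conditionally independent, with mean $\tau w_jz$ in group $j$. A sequence consists of $b:=\lfloor T/(m+1)\rfloor$ independent blocks followed by uniform signs. Note that $bm\ge T/4$.

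The tasks correspond to the grid of mesh $1/\lceil1/\epsilon\rceil$ in $[-1,1]^k$. There are at most $\epsilon^{-2k}\le N$ of them, and their conditional means are $2\tau m$-Lipschitz with $2\tau m\le c_0$. Take $\hat\beta$ from Lemma D.3.

Let $G_j$ be the sum of $z\hat\beta_t$ over all labels of group $j$ in all blocks, where $z$ is the key of the block containing $t$. The map $G=(G_1,\dots,G_k)$ is $A$-Lipschitz. Its mean $\Phi(w):=\mathbb E_wG$ is a polynomial in $w$.

**Accuracy forces a large divergence.** Let $e(w):=\Phi(w)/(\tau bh)-w$, so that $|e_j|\le2$. On the grid,
$$\frac{\|e(w)\|_1}k\le\frac{\sqrt{2\epsilon}\,T}{\tau bm}\le\frac{4\sqrt2}{1000}.$$
Coupling the labels gives $\|\Phi(w)-\Phi(w')\|_1\le A\tau bm\|w-w'\|_\infty$. Moving off the grid therefore increases $\|e\|_1/k$ by at most $2A\epsilon\le2\epsilon^{1/4}$. For small $\epsilon_0$, we get $\|e(w)\|_1/k\le1/80$ on the whole cube.

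Draw the coordinates of $w$ independently with density $\frac{15}{16}(1-w_j^2)^2$. This density vanishes at $\pm1$ and has Fisher information $10$. Integration by parts and Cauchy–Schwarz give
$$\Big|\frac1k\sum_j\mathbb E\,\partial_je_j\Big|\le\Big(\frac{10}k\sum_j\mathbb E\,e_j^2\Big)^{1/2}\le\frac12.$$
Hence some $w\in[-1,1]^k$ satisfies
$$\sum_j\partial_j\Phi_j(w)\ge\tau bm/2.\tag{9}$$

**Stability forces a small divergence.** Let $j(s)$ be the group of label $s$. Extend any $\psi:\{\pm1\}^m\to\mathbb R^k$ multilinearly, and write $\operatorname{div}\psi:=\sum_s\partial_s\psi_{j(s)}$. If $y$ has independent coordinates with means $\theta_s\in[-1/2,1/2]$, then
$$\operatorname{div}\psi(\theta)=\mathbb E\langle\psi(y),U\rangle,\qquad U_j:=\sum_{s:\,j(s)=j}\frac{y_s-\theta_s}{1-\theta_s^2}.$$
Each $U_j$ is a sum of $h$ independent, centered and bounded variables, so $\mathbb E\|U\|_\infty\le C\sqrt{h\log(2k)}$. Therefore
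$$|\operatorname{div}\psi(\theta)|\le C\sqrt{h\log(2k)}\,\max_y\|\psi(y)\|_1.\tag{10}$$

By the product rule, the left-hand side of (9) is a sum of $b$ contributions, one per block. Fix a block, and let $\phi^\pm(y)$ be $G$ averaged over the other blocks under $w$, with the key of this block set to $\pm1$. With $\theta_s:=\tau w_{j(s)}$, the contribution of the block is
$$\frac\tau2\Big[\operatorname{div}(\phi^+-\phi^-)(\theta)+\big(\operatorname{div}\phi^-(\theta)-\operatorname{div}\phi^-(-\theta)\big)\Big].$$
Both $\phi^+-\phi^-$ and each $\partial_s\phi^-$ have $\ell_1$ norm at most $A$. By (10), the first term in the bracket is at most $CA\sqrt{h\log(2k)}$. For the second, integrate along the segment from $-\theta$ to $\theta$, which has $\ell_1$ length at most $2\tau m\le1$. Since $\partial_s\operatorname{div}\phi^-=\operatorname{div}\partial_s\phi^-$, inequality (10) gives the same bound.

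Comparing with (9), we obtain
$$A\ge\frac{cm}{\sqrt{h\log(2k)}}=c\sqrt{\frac{mk}{\log(2k)}}.$$
Finally, $m\ge c\epsilon^{-1/2}$, $\log(2k)\le\log(1/\epsilon)$, and $k\ge c\min\{\log N,\epsilon^{-1/2}\}/\log(1/\epsilon)$. The resulting lower bound on $A=\sqrt d\,\mathsf S+1$ exceeds $2$ for small $\epsilon_0$, so it also holds for $\mathsf S$ with a smaller constant. This proves Theorem 3.4. □
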